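# Decidable Open World Planning with Sensing: A Classification by the Shape of Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an agent with incomplete knowledge and infinitely many objects can decide whether a plan exists. Our setting extends the PSIPLAN language of Babaian and Schmolze. The initial knowledge is a finite set of function-free universal sentences. Actions have finitely many unconditional effects and observable nondeterministic outcomes, and sensing returns the truth value of a quantifier-free formula. Preconditions and goals may contain ψ-forms and quantified knowledge goals, subject to a *stability* restriction on how actions change the predicates in them. Call an action *focused* if all its effects mention the same parameters. We prove that plan existence for stable problems with focused actions is decidable, with no bound on arity, state size or plan length. It is co-3NEXPTIME-complete, although the depth of shortest plans has no elementary bound. For stable problems, a hereditary class of effect shapes has decidable plan existence exactly when all its shapes are focused or all are monadic. Without stability, plan existence is undecidable even for PSIPLAN actions with a single effect.

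## 1. Introduction

An agent in an open world knows only some of the facts and may have no list of the objects. Babaian and Schmolze [3] showed that such an agent can still reason completely and efficiently. Their language PSIPLAN describes an infinite domain by atoms and *ψ-forms*, which are universally quantified negative clauses with exceptions. Its purpose was to support complete planning, eventually with sensing and knowledge goals. Completeness, however, promises only that a plan will be found if there is one. If there is none, the planner may go on trying new objects forever.

Suppose a warehouse robot must ship three goods, no two of which clash chemically. Its stock is unlimited, and it can test any pair. It knows that clashing is symmetric and that no three goods all clash with one another. Testing the pairs among six goods is enough. Five are not enough, because their clashes might form a pentagon. Nothing in the description mentions more than three goods at a time. How many objects must a planner try before it may give up?

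In general the answer grows faster than any fixed tower of exponentials. We show that for a natural class of actions one can decide plan existence without trying them. The results concern finite unconditional effects and yes/no sensing. Except in the last item, they assume *stability* (Section 2.3): effects with parameters may not falsify a quantified literal of a ψ-form in a precondition or goal, nor change a quantified atom of a knowledge goal.

- Plan existence is decidable when every action is **focused**, that is, when all its effects mention the same parameters. The problem is co-3NEXPTIME-complete. It is co-2NEXPTIME-complete under any fixed bound $d\ge2$ on arities, action parameters and variables per initial sentence (Theorem 4.2).
- The depth of shortest plans for focused problems has no elementary bound (Theorem 4.3).
- A hereditary restriction on the parameter sets of effects and sensed formulas gives decidability exactly when it makes all actions focused or all actions monadic (Theorem 4.5).
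- Without stability, plan existence is undecidable for PSIPLAN problems in which each action adds one atom (Theorem 4.6).

### 1.1 Prior Approaches

Erol, Nau and Subrahmanian [13] proved that classical planning with infinitely many constants is undecidable. They obtained decidability for finite initial states by excluding delete effects and negative preconditions. Planning with object creation is also undecidable [10], even without delete effects [9].

The usual remedies bound the number of objects in a state [10, 11] or the length of the plan [22]. We bound neither. We also allow deletion, negative preconditions, incomplete knowledge and sensing, with predicates of any arity. We know of no earlier decision procedure for this combination.

### 1.2 A brief look at focused actions

**Example 1.1.** Give the robot the following actions.

| Action | Precondition | Effect or observation |
|---|---|---|
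| $unpack(g)$ | none | $Open(g)$ |
| $repack(g)$ | none | $\neg Open(g)$ |
| $test(g,h)$ | $Open(g),Open(h)$ | senses $Clash(g,h)$ |
| $ship(f,g,h)$ | distinct, closed, no two clash | $Done$ |

Each action changes the facts, or the observations, about one tuple of objects. Its precondition may look at other objects as well.

The action $lift(b,L)$ of [3] has effects $\neg At(b,L)$ and $Lifted(b)$. It is focused when $L$ is a named location and $b$ is an arbitrary box. The action $mv(f,s,d)$, with effects $\neg In(f,s)$ and $In(f,d)$, is focused when the directories are named. It is not focused when they are parameters.

We treat planning as a game against Nature, which chooses outcomes and observations. Ramsey theory shows that if Nature can defeat every plan, it can do so while answering for each tuple from the history of that tuple alone. We then replace these histories by histories of bounded length. This gives a finite certificate that no plan exists.

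Section 2 defines the language. Section 3 solves the games, and Section 4 derives the results on planning. Section 5 discusses related work, and Section 6 concludes.

## 2. The language of planning problems

### 2.1 Definitions and notation

There are countably infinitely many constants, called **objects**, and no other function symbols. Distinct constants are unequal. Predicates may have arity zero. A **world** is a truth assignment to the ground atoms. Quantifiers range over the objects, and entailment refers to these worlds.

We read a ψ-form as a formula $\forall\bar y\,(\neg Q_1\vee\dots\vee\neg Q_k\vee e)$. The $Q_i$ are atoms, and $e$ is a Boolean combination of equalities describing the exceptions.

A **condition** is a finite set of requirements of three kinds: quantifier-free formulas, ψ-forms, and **knowledge goals** $\mathrm{know}\ \bar y.\,\Phi$, where $\Phi$ is quantifier-free and $\bar y$ may be empty.

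An **action** has parameters and a precondition, which is a condition that may contain the parameters. A **domain action** also has a nonempty finite list of *assert lists*, each a finite set of literals called **effects**. A **sensing action** has instead a quantifier-free formula.

A **planning problem** consists of a finite set $I$ of universal sentences, finitely many actions, and a goal, which is a condition without parameters. An existential goal can be expressed by an action such as $ship$. The objects occurring in the problem are **named**. The others are **anonymous**, and we identify them with the positive integers. Parameters range over all objects. The **support** of an expression is the set of anonymous objects in it.

A problem has **rank** at most $d$ if $d$ bounds the arities, the number of parameters of each action, and the number of variables of each sentence in $I$.

### 2.2 States of Knowledge and Plans

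A **state of knowledge** (SOK) is a pair $(O,W)$, initially $(\emptyset,\emptyset)$. Here $O$ is a set of ground observations about the initial world, and $W$ gives the last value written to each atom that has been written. The **possible worlds** are the models of $I\cup O$, overwritten by $W$.

A formula or ψ-form *holds* if it is true in every possible world. A knowledge goal holds if all possible worlds agree on every ground instance of $\Phi$. A ground action is executable if all requirements of its precondition hold.

The **outcomes** of a domain action are its assert lists. The chosen list is written into $W$, negative literals first. To sense $\varphi$, replace its written atoms by their values in $W$, obtaining $\varphi^W$. The two outcomes add $\varphi^W$ or $\neg\varphi^W$ to $O$. The agent always sees the outcome.

A **plan** is a finite tree of executable ground actions, branching on all outcomes, with the goal holding at each leaf. After an impossible observation there are no possible worlds, so that branch can end at once. PSIPLAN problems are a special case, with one assert list per action and no sensing.

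### 2.3 Shapes and Stability

The **shape** of a domain action is the family of the parameter sets of its effects, taken over all its assert lists. The shape of a sensing action has one member, the parameter set of the sensed formula. For instance, $mv(f,s,d)$ has shape $\{\{f,s\},\{f,d\}\}$.

A shape is **focused** if it has at most one member. That member, or $\emptyset$ if there is none, is the **focus**. A shape is **monadic** if each member has at most one element. A problem is focused, or monadic, if all its actions have such shapes.

A predicate is **changed** if it occurs in an effect that contains a parameter. It is **raised** if some such effect is positive. A problem is **stable** if the following hold in its preconditions and goal.

1. In a ψ-form, no atom containing a quantified variable has a raised predicate.
2. In a knowledge goal, no atom containing a quantified variable has a changed predicate.

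Stability does not restrict $I$, quantifier-free requirements, or effects without parameters. It permits, for example, a goal that a box be empty together with an action that removes an arbitrary item from it.

Stable conditions can be regressed to questions about a set of facts that only grows. For each predicate $P$ introduce new predicates $P'$ and $P^\circ$. Let $I^*$ consist of $I$ and its primed copy. The **records** of a SOK are:

- the formulas of $O$ and their primed copies;
- the literals $\neg P^\circ(\bar c)$, where $P$ is not raised and $P(\bar c)$ is a written atom with nonempty support.

An atom of the second kind has been made false and stays false. No action removes a record.

**Lemma 2.1.** *Consider a ground instance of a precondition or goal of a stable problem, with support contained in $A$. From it and the values in $W$ of atoms with support contained in $A$, one can compute a universal sentence $\chi$ with support contained in $A$, such that the condition holds if and only if $I^*$ and the records entail $\chi$.*

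We call $\chi$ the **query** of the condition.

*Proof.* Replace each atom without quantified variables by its value in $W$, if it has one. Replace each remaining atom $P(\bar u)$ that contains a quantified variable by

$$\bigvee_{\bar c\in T_1}\bar u=\bar c\ \vee\ \Big(P(\bar u)\wedge P^\circ(\bar u)\wedge\bigwedge_{\bar c\in T_0}\bar u\ne\bar c\Big),$$

where $T_b$ is the set of named tuples $\bar c$ with $W(P(\bar c))=b$. In knowledge goals omit $P^\circ(\bar u)$. Then turn each resulting goal $\mathrm{know}\ \bar y.\,\Phi$ into $\forall\bar y\,(\Phi\leftrightarrow\Phi')$. Let $\chi$ be the conjunction of the translated requirements, in prenex form.

Interpret the unprimed and primed predicates by two models of $I\cup O$. Make $P^\circ$ false exactly where a record says so. By stability, each replacement expresses the current value of its atom. So the condition holds exactly when $\chi$ is true in all these interpretations. Finally, $P^\circ$ occurs only negatively in $\chi$. Hence any countermodel to the entailment remains one when $P^\circ$ is enlarged to this interpretation. ∎

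## 3. Calculus of Cell Games

This section solves a class of games in which each move changes the state of one set of objects.

### 3.1 Cell Systems and Local Games

Fix a **width** $V\ge2$. A **board** is a set $[n]=\{1,\dots,n\}$. A **cell** is a subset of the board with at most $V$ elements, possibly empty. We identify a cell of size $k$ with $[k]$ by the increasing bijection.

A **cell system** has a finite set $Q$ of states, including $q_0$ and $\mathsf{win}$, and finitely many rules. Every cell has a state, initially $q_0$. The **view** of a cell lists the states of all its subsets, itself included.

A **rule** is a triple $(v,P,R)$, where $v$ is a view on some $[k]$, $P\subseteq[k]$, and $\emptyset\ne R\subseteq Q$. The agent may apply it to any cell $A$ with view $v$. Nature then gives a state from $R$ to the **target** $A[P]$, the subset of $A$ in positions $P$. Nature loses when $\mathsf{win}$ appears. It **survives** if on every board it has a strategy that never loses.

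A rule is **inward** if $P=[k]$, so that it looks only at subsets of its target. The system has **height** at most $h$ if no cell can pass through more than $h$ different states, even when rules are applied without regard to the states of other cells.

We also need more general games. In a **local game** the agent repeatedly addresses a *request* to a cell and Nature gives an *answer*, both from finite sets. The cell, request and answer form an **event**. For a play $\pi$ and a cell $S$, the **local history** $\pi|S$ is the sequence of events at subsets of $S$, regarded as a play on $[|S|]$. We require that:

- the legal requests at $S$, and the nonempty set of admissible answers to each, depend only on $\pi|S$;
- Nature loses when the local history of some cell enters a prescribed set.

A cell system with only inward rules is a local game, with rules as requests.

A strategy $\sigma$ of Nature is **local** if its answer at $S$ depends only on $\pi|S$ and the request. It is **safe** if it never loses on any board. A play that follows $\sigma$ is a $\sigma$-play. Every local history of a $\sigma$-play is again a $\sigma$-play. Consequently, a local strategy is safe as soon as it never loses on $[V]$.

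### 3.2 Local Strategies

Fix a finite set of labels. A **pattern** is a finite linearly ordered set with a label on each nonempty cell. We use the Ramsey theorem for ordered relational structures, applied once for each isomorphism type of pattern of size at most $V$.

**Theorem 3.1** (Nešetřil–Rödl [15], Abramson–Harrington [1]). *For every pattern $B$ and every finite set of colors there is a pattern $C$ with the following property. However the nonempty cells of $C$ are colored, $C$ contains a copy of $B$ in which cells inducing isomorphic patterns have the same color.*

The next theorem says that Nature gains nothing by seeing the whole board, or by knowing how much has happened elsewhere.

**Theorem 3.2.** *If Nature survives a local game, it has a safe local strategy.*

*Proof.* We may assume that all requests are legal and all answers admissible. To arrange this, disregard events with illegal requests and count an inadmissible answer as a loss. The modified game is still local, because legality depends only on local histories.

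A *$t$-round schedule* on an ordered set gives every cell a word of length $t$, whose letters are requests or "pass". It is executed round by round. Within a round, cells are addressed by increasing size and then lexicographically. Omitting the word of the empty cell leaves a pattern, which we call a $t$-round pattern.

A *timed strategy* determines the answer at $S$ in round $t$ from the isomorphism type of the schedule restricted to $S$ and to the first $t$ rounds.

**Step 1.** *For each $T$, some timed strategy $F$ loses against no $T$-round schedule on $[V]$.*

Put $n_T=V$. For $t=T,\dots,1$, choose a $t$-round pattern $B_t$ containing a copy of every $t$-round pattern on $[n_t]$. Obtain $C_t$ from $B_t$ by Theorem 3.1, using the answers and "pass" as colors. Put $n_{t-1}=|C_t|$. Let $\tau$ be a strategy that never loses on $[n_0]$.

By induction on $t$, for each word $w$ of length $t$ we construct a $\tau$-play $\pi_w$, a set $X_w\subseteq[n_0]$ with a $t$-round schedule, and the values of $F$ on schedules whose empty cell has word $w$. They will satisfy:

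1. The schedule on $X_w$ has word $w$ at the empty cell and contains every $t$-round pattern on $[n_t]$.
2. The events of $\pi_w$ inside $X_w$ form the play of this schedule against $F$.

For $t=0$ take the empty play and the whole board. Now let $w$ have length $t-1$, and let $b$ be a letter. By (1), some $Y\subseteq X_w$ carries the first $t-1$ rounds of $C_t$. Extend $\pi_w$ by executing $b$ at the empty cell and the last round of $C_t$ on $Y$, with answers from $\tau$. This is $\pi_{wb}$.

Color the nonempty cells of $Y$ by their answers in this round. Let $X_{wb}$ be the copy of $B_t$ given by Theorem 3.1. Its colors, together with the answer at the empty cell, define $F$ on schedules whose empty cell has word $wb$. Every pattern of size at most $V$ is covered, since $n_t\ge V$. Different words define different values of $F$, so no conflict arises. Both properties hold.

The play of any $T$-round schedule on $[V]$ against $F$ is now a local history of some $\pi_w$. It is therefore not lost.

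**Step 2.** *For each $m$, some local strategy loses no play of length at most $m$ on $[V]$.*

Let $J\subseteq[T]$ have size $\ell$, where $1\le\ell\le m$. Take a sequence of $\ell$ requests addressed to subsets of some $[k]$, $k\le V$, the last addressed to $[k]$ itself. Schedule them in the rounds of $J$, with passes everywhere else. Color $J$ by the table of the last answers that $F$ gives, over all such sequences.

The number of colors does not depend on $T$. For large $T$, Ramsey's theorem gives a set $H$ of $m$ rounds whose $\ell$-subsets all have one color, for each $\ell\le m$. These tables define a local strategy. Any play of length at most $m$ that follows it is also the play against $F$ obtained by scheduling its requests in rounds of $H$. So it is not lost.

**Step 3.** For each $m$ there are finitely many local strategies on histories of length less than $m$. König's lemma and Step 2 give a single local strategy that never loses on $[V]$. ∎

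### 3.3 Inward Rules

A rule may use a witness that lies outside its target. We remove this dependence by allowing Nature to deny that a witness exists, and punishing it if one has been seen. Locality makes an old witness as good as a current one.

**Lemma 3.3.** *From a cell system $\Gamma$ of size $s$ and height at most $h$, one can construct a system $\Gamma'$ of the same width, with only inward rules, of size $s^{O(2^V)}$ and height at most $3h+1$, such that Nature survives $\Gamma$ if and only if it survives $\Gamma'$.*

*Proof.* Besides its state in $\Gamma$, give each cell two registers, a *refusal* and a *mark*. Each is initially empty and can be filled once, with a rule. Views below refer to the states of $\Gamma$. Keep the inward rules. Replace every other rule $\rho=(v,P,R)$ by the following inward moves.

- **Try $\rho$** at a cell $S$ that has no refusal and whose view is the restriction of $v$ to $P$. Nature either gives $S$ a state from $R$ or stores $\rho$ as its refusal.
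- **Mark** a cell $A$ with $\rho$, if $A$ is unmarked, has view $v$, and $A[P]$ has no refusal.
- **Win** at $A$, if $A$ is marked with $\rho$ and $A[P]$ has refusal $\rho$.

The bounds on size and height follow directly.

Suppose Nature survives $\Gamma'$, and let $\sigma$ be a safe local strategy. In $\Gamma$, Nature follows $\sigma$, treating an application of a non-inward rule $\rho$ to $A$ as a try at $A[P]$. The strategy never refuses. At a first refusal we could insert a mark at $A$ just before the try. This does not alter the local history of $A[P]$, so $\sigma$ would still refuse and would lose.

Conversely, suppose Nature survives $\Gamma$. Consider the local game with only the original inward rules and the tries. In it Nature loses if $\mathsf{win}$ appears, or if it refuses $(v,P,R)$ at $A[P]$ while $A$ has view $v$. Nature survives this game: it refuses exactly when no such $A$ exists, and otherwise plays as in $\Gamma$. Let $\sigma$ be a safe local strategy for it. Use $\sigma$ in $\Gamma'$, ignoring marks.

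The only way to lose is that $A$ is marked with $\rho=(v,P,R)$ and $S=A[P]$ later refuses $\rho$. From such a play, with marks omitted, keep:

- the events at subsets of $A$ before the mark;
- the events at subsets of $S$ after the mark, up to and including the refusal.

Every retained event has the same local history as before, so this is a $\sigma$-play. Just before its last event, the subsets of $S$ have the states specified by $v$, because the try is legal. The other subsets of $A$ have the states they had at the mark, which are also those of $v$. Thus $\sigma$ refuses while $A$ has view $v$, contrary to its safety. ∎

### 3.4 Ranges

Local histories can still be arbitrarily long, because cells can revisit states. We now let Nature concede a set of states within which the agent moves for free. In exchange, Nature may revise that set only a bounded number of times.

Fix a system $\Gamma$ with only inward rules, written $(v,R)$, and height at most $h$. For $0\le k\le V+1$ define a local game $H_k$ as follows.

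Every cell has a **range**, a nonempty set of at most $h$ states, initially $\{q_0\}$. A view **fits** $S$ if it assigns to each subset of $S$ a state in that subset's range. Cells of size less than $k$ are **abstract**, and the others are **concrete**. An abstract cell is **awake** if the last event of its local history is at the cell itself. Otherwise, and initially, it is **asleep**.

A request at $S$ is legal only if all abstract proper subsets of $S$ are awake. The answer becomes the new range of $S$.

| Cell $S$ | Request | Admissible answers |
|---|---|---|
| concrete | a rule $(v,R)$ such that $v$ fits | $\{q\}$ with $q\in R$ |
| abstract, asleep | a state $q$ in the range of $S$ | ranges containing $q$ |
| abstract, awake | a rule $(v,R)$ such that $v$ fits and $R$ misses the range of $S$ | ranges meeting $R$ |

Nature loses if a range contains $\mathsf{win}$. It also loses if the local history of an abstract cell ends in $h+1$ consecutive events at that cell. The game $H_0$ is $\Gamma$.

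**Lemma 3.4.** *If Nature survives $H_{V+1}$, it survives $\Gamma$.*

*Proof.* Nature maintains a play of $H_{V+1}$ in which each range contains the actual state of its cell. Suppose the agent applies $(v,R)$ at $S$. Nature goes through the subsets of $S$, including $S$, by increasing size. It wakes each sleeping one with its actual state.

If the range of $S$ now meets $R$, Nature chooses a state in the intersection. Otherwise it makes the request $(v,R)$ in the simulated play, and chooses a state of $R$ in the new range. No range contains $\mathsf{win}$, so no actual state is $\mathsf{win}$. ∎

For the converse we make cells abstract one size at a time, applying Theorem 3.2 anew at each stage.

**Lemma 3.5.** *For $k\le V$, if Nature survives $H_k$, it survives $H_{k+1}$.*

*Proof.* Let $\sigma$ be a safe local strategy for $H_k$. Consider local histories $g$ of cells of size $k$ in $\sigma$-plays. Write $st(g)$ for the state of the cell after $g$. Write $g\preceq g'$ if $g'$ extends $g$ by zero or more legal events at the cell itself, answered by $\sigma$. A state is *reachable* from $g$ if it is $st(g')$ for some $g'\succeq g$.

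Say that $g'$ is *tied to* $g$ if $g\preceq g'$ and $st(g)$ is reachable from $g'$. Put

$$C(g)=\{st(g') : g'\text{ is tied to }g\}.$$

Then $st(g)\in C(g)$. If $g\preceq g'$ and $st(g')=st(g)$, then $C(g')\subseteq C(g)$. Call $g$ an *anchor* if equality holds for all such $g'$. Since $Q$ is finite, every history extends to an anchor with the same state. An anchor $g$ has two properties.

**(a)** If $g'$ is tied to $g$ and $p\in C(g)$, then some $g''\succeq g'$ is tied to $g$ and has state $p$. Indeed, we can return from $g'$ to the state $st(g)$, and the history so obtained has the same set $C(g)$.

**(b)** If $g\preceq g'$ and $st(g')\notin C(g)$, then $st(g)$ is not reachable from $g'$.

By (a), one history visits all of $C(g)$. Hence $|C(g)|\le h$, and $\mathsf{win}\notin C(g)$ because $\sigma$ is safe.

To play $H_{k+1}$, Nature keeps a *shadow* $\sigma$-play of $H_k$ with these invariants.

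1. The two plays have the same events at cells of size other than $k$, in the same order.
2. A cell $S$ of size $k$ that has received a request has range $C(g)$ for some anchor $g$. It also has a *bookmark*, a position in the shadow. The local history of $S$ up to the bookmark is tied to $g$, and no event at a cell containing $S$ comes after it. If $S$ is awake, the bookmark is at the end.
3. A cell of size $k$ that has received no request has no events in the shadow.

When $S$ falls asleep, its bookmark stays just before the event responsible. This preserves (2), since no proper superset of $S$ can receive a request until $S$ wakes.

To *steer* $S$ to $p\in C(g)$, insert at its bookmark the events given by (a), and move the bookmark past them. These events affect only the local histories of cells containing $S$, and those cells have no later events. So the shadow remains a $\sigma$-play. No other cell of size $k$ is affected.

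Nature answers requests as follows.

- *At a cell of size less than $k$.* Make the same request in the shadow and copy the answer.
- *A rule $(v,R)$ at a cell of size greater than $k$.* Its subsets of size $k$ are awake. Steer each to the state that $v$ gives it. The request is now legal in the shadow, so make it there and copy the answer.
- *A state $p$ at a sleeping cell $S$ of size $k$.* Steer $S$ to $p$. On the first request, $p=q_0$ and no steering is needed. At the end of the shadow, append events at $S$ leading to an anchor $g$ with state $p$. Answer $C(g)$.
- *A rule $(v,R)$ at an awake cell $S$ of size $k$, with anchor $g$.* Steer $S$ to the state that $v$ gives it, and make the request in the shadow. The resulting state $p$ is in $R$, hence outside $C(g)$. Append events leading to an anchor $g'$ with state $p$. Answer $C(g')$.

All answers are admissible, the invariants are preserved, and no range contains $\mathsf{win}$. Cells of size less than $k$ respect the limit on consecutive events because they do so in the shadow.

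Finally, consider consecutive events at a cell $S$ of size $k$ in its real local history. During them, its shadow history grows only by events at $S$. Their anchors therefore satisfy $g_1\preceq g_2\preceq\cdots$. By (b), $st(g_i)$ is not reachable from $g_{i+1}$. The states $st(g_i)$ are thus distinct, and there are at most $h$ of them. ∎

### 3.5 Complexity of Cell Games

**Theorem 3.6.** *Given a cell system of width $V$ and size $s$, and a bound $h\ge2$ on its height, the survival of Nature is decidable in nondeterministic time $s^{(Vh)^{O(V)}}$.*

*Proof.* Suppose first that all rules are inward. By Lemmas 3.4 and 3.5 and Theorem 3.2, Nature survives exactly when some local strategy for $H_{V+1}$ never loses on $[V]$.

Let $L_k$ be the greatest length of a play of $H_{V+1}$ on $[k]$ that is not lost. Then $L_0\le h$. For $k>0$, at most $kL_{k-1}$ events occur at proper subsets of $[k]$. They separate the events at $[k]$ into runs of length at most $h$. Hence

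$$L_k+1\le(h+1)(kL_{k-1}+1),\qquad\text{so}\qquad L_V<L:=V!\,(h+1)^{V+1}.$$

There are $(2^Vs^h)^{O(L)}$ plays of length at most $L$ on $[V]$. Guess a local strategy on them and check that no play following it is lost.

For a general system, apply Lemma 3.3 first. The stated bound absorbs the increase in size and height. ∎

## 4. Plan Existence

### 4.1 Focused Actions

A focused ground action writes to one cell, the support of the values of its focus. The remaining difficulty is that its precondition may follow from arbitrarily many observations. We let Nature say whether the precondition is known, and let the agent inspect a countermodel whenever Nature says no.

**Lemma 4.1.** *From a stable focused problem of size $m$ and rank at most $d$, where $2\le d\le m$, one can construct in time $2^{2^{m^{O(d)}}}$ a cell system of width $2d+1$ and height $2^{m^{O(d)}}$ in which Nature survives if and only if there is no plan.*

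*Proof.* The *queries of* a cell $A$ are those that Lemma 2.1 gives, for any $W$, for preconditions of ground actions whose arguments have support $A$. The queries of the goal belong to the empty cell.

Let $\chi=\forall\bar y\,\theta$ be a query of $A$, and let $B\supseteq A$ be a cell. A *diagram* for $\chi$ at $B$ assigns truth values to all atoms and equalities, in the extended vocabulary, whose arguments are named objects, members of $B$, or variables in $\bar y$.

The state of a cell $B$ stores:

- the part of $W$ with support exactly $B$, and the records created by actions whose focus has support $B$;
- for each query of $B$, a status, initially *open* and later *granted* or *denied*;
- for each subset $A$ of $B$ and each query of $A$, a set of *cited* records and at most one diagram.

Anonymous objects are represented by their positions in $B$. The agent has these moves.

1. **Ask** an open query. Nature grants or denies it.
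2. **Act**, if the query of the action's precondition under the current $W$ is granted. Nature chooses an outcome. The agent wins if the current query of the goal is granted.
3. **Cite** at $B$, for an open query, a record stored at a subset of $B$.
4. **Probe** $B$ for a denied query that has no diagram there. Nature supplies one.
5. **Refute** a diagram, and win. This is allowed if the diagram violates a law of equality, identifies two objects, falsifies an instance of $I^*$ or a record cited for its query at its cell, satisfies $\theta$, or disagrees with a diagram for the same query at a subset.

Each move reads the view of one cell and changes one subset of that cell. So the moves are rules of a cell system.

Suppose there is no plan. Nature keeps the current SOK without a plan, and grants exactly the queries entailed by $I^*$ and the current records. A granted query stays entailed, since records accumulate. By Lemma 2.1, every action performed is executable. It therefore has an outcome from which there is no plan, and Nature chooses that outcome. The current query of the goal is never granted.

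On denying a query, Nature fixes a countermodel and values of $\bar y$ that falsify $\theta$. It takes all diagrams for that query from them. Every cited record existed before the denial, so no refutation is possible. Nature survives.

Suppose instead that there is a plan. The agent follows it. At each node the required query $\chi$, belonging to a cell $A$, is entailed. If it is not yet granted, the agent cites every current record at every cell that contains both $A$ and the cell storing the record. It then asks $\chi$. If Nature denies it, the agent probes all cells containing $A$.

We claim that on a sufficiently large board some diagram can then be refuted. Otherwise König's lemma gives an irrefutable family of diagrams on all cells of positive integers that contain $A$. Any two agree, since both agree with the diagram at their intersection. Each atom, record, instance of $I^*$ and instance of an equality law mentions at most $d+1$ anonymous objects, if congruence is stated one argument at a time. So each is covered by a cell containing $A$.

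Take the quotient of the objects and the variables $\bar y$ by the declared equalities. It is a countably infinite structure in which distinct objects remain distinct. It satisfies $I^*$, the records and $\neg\chi$. These sentences mention finitely many constants, so the structure is isomorphic over them to a world. This contradicts the entailment and proves the claim. The plan has finitely many nodes, so one board is large enough for all of them. Nature loses on that board.

For the bounds, there are $m^{O(d)}$ atoms and ground actions over a cell. The part of $W$ on a cell and its subsets thus has $2^{m^{O(d)}}$ values, and there are $2^{m^{O(d)}}$ possible queries and records over it. Apart from $W$, a state has $2^{m^{O(d)}}$ entries, each written at most once. This gives the height and the construction time. ∎

### 4.2 Complexity of Focused Planning

**Theorem 4.2.** *Plan existence for stable focused problems is co-3NEXPTIME-complete. For every fixed $d\ge2$, its restriction to rank at most $d$ is co-2NEXPTIME-complete.*

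*Proof.* By Lemma 4.1 and Theorem 3.6, the absence of a plan can be verified in nondeterministic time $2^{2^{m^{O(d)}}}$. This gives both upper bounds.

For hardness we use tiling. Given tiles, horizontal and vertical compatibility relations, a corner tile, and $n$ in unary, we ask for a tiling of the square of side $2^\ell$. By the standard encoding of computations [12], this is 2NEXPTIME-hard for $\ell=2^n$ and 3NEXPTIME-hard for $\ell=2^{2^n}$. We construct a problem that has a plan exactly when there is no tiling. Initially all atoms are known to be false, and all conditions are quantifier-free.

Each object $x$ has a private counter that allows it at most $\ell$ *steps*. In a step the agent chooses a pair of bits. The action stores this pair in atoms about $x$, overwriting the previous pair, and flips $Odd(x)$. After $\ell$ steps the chosen pairs, least significant first, spell a position in the square. A nondeterministic action, executable once, then gives $x$ a tile.

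Each ordered pair $(x,y)$ has a private counter and a finite automaton, stored in atoms about $(x,y)$. It may take $\ell$ *readings*. Reading $j$ requires both $Odd(x)$ and $Odd(y)$ to agree with the parity of $j$, and feeds the current bits of $x$ and $y$ to the automaton. After $\ell$ readings, the automaton reports whether the first position is the corner, and whether the second is its right or upper neighbor. A final action asserts the goal $Done$ if this report and the two tiles show a violation.

If a pair completes its readings, then $x$ has taken a step before the first reading and between any two consecutive readings. It takes at most $\ell$ steps, so reading $j$ saw exactly step $j$. The same holds for $y$. All reports are therefore correct.

If a tiling exists, Nature gives each object the tile at its position, and there is no plan. If none exists, the agent takes one object per position. It advances them in lockstep and lets every pair take a reading after each round. Whatever tiles Nature chooses, some pair shows a violation.

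It remains to implement the counters by focused actions. For $\ell=2^n$, use $n$ bits and an overflow flag, stored in unary or binary predicates. An increment needs one action for each length of carry. The problem has rank 2.

For $\ell=2^{2^n}$, use bits $B(x,z_1,\dots,z_n)$, with $z_i$ ranging over two named objects $0,1$. An increment sweeps through the addresses. The current address is stored in atoms $A_i(x,0)$ and $A_i(x,1)$. A read tests $\bigwedge_iA_i(x,z_i)$ and $B(x,\bar z)$, and changes only the control and address atoms of $x$. To write, the control enters a waiting state. This enables an action whose sole effect sets $B(x,\bar z)$ at the current address. The control leaves the waiting state on reading the new value. Every such action is focused. For pairs, replace $x$ by $x,y$. Both constructions have polynomial size. ∎

A proposed plan can be checked by Lemma 2.1 and Ramsey's decision procedure for universal sentences [18]. We therefore have a sound, complete and terminating planner for stable focused problems: decide existence, and enumerate plans if the answer is yes. The elementary bound could not have come from a bound on plans.

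**Theorem 4.3.** *No elementary function of the problem size bounds the depth of shortest plans for solvable stable focused problems.*

*Proof.* Let $I$ be empty. Take three $r$-ary predicates that can be sensed freely, and view them as an 8-coloring of $r$-tuples. An action with parameters $x_0,\dots,x_r$ asserts the goal $Done$. It requires that consecutive parameters differ and that $(x_0,\dots,x_{r-1})$ and $(x_1,\dots,x_r)$ have the same color. By Ramsey's theorem, sensing all increasing tuples from a sufficiently large set gives a plan.

For the lower bound we use the color reduction of Cole and Vishkin [8]. Put $b_r=3$ and $b_j=2^{b_{j+1}-1}$ for $j<r$. On any set of at most $2^{b_1}$ objects, let $c_1$ assign distinct strings of $b_1$ bits. For a tuple $(x_0,\dots,x_j)$ with consecutive entries distinct, let $c_{j+1}$ give the first position at which $c_j(x_0,\dots,x_{j-1})$ and $c_j(x_1,\dots,x_j)$ differ, together with the former's bit there. There are $2b_j=2^{b_{j+1}}$ possible values.

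Inductively, overlapping tuples of this kind have different colors. Equal values of $c_{j+1}$ would make two values of $c_j$ agree at a position chosen because they differ there.

A plan mentioning at most $2^{b_1}$ objects thus fails in a world where they are colored by $c_r$ and $Done$ is false. A plan of depth $t$ mentions at most $(r+1)2^t$ objects. So $t\ge b_1-\log_2(r+1)$, a tower of height $\Omega(r)$. The problem has size polynomial in $r$. ∎

### 4.3 Monadic Actions

The other decidable case permits simultaneous effects on several objects, provided each effect concerns at most one of them. Here a standard well-quasi-order argument suffices.

**Theorem 4.4.** *Plan existence is decidable for stable monadic problems.*

*Proof.* Each observation and written atom mentions at most one anonymous object. The *profile* of an object is the part of $(O,W)$ that mentions it, with its name replaced by a placeholder. The *core* is the part with empty support. There are finitely many profiles and cores. Up to renaming, a SOK is a core and a vector counting the objects of each nonempty profile.

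Order SOKs with the same core componentwise. Also allow *limit SOKs*, whose counts may be $\omega$. Infinitely many objects are always left untouched. Lemma 2.1 applies to limit SOKs without change.

If $s\le s'$, embed $s$ in $s'$ so that untouched objects go to untouched objects. A condition that holds in $s$ then holds in $s'$, since it has the same query and there are more records. Corresponding outcomes remain ordered. Hence the set $D$ of finite SOKs without a plan is downward closed. By Dickson's lemma, $D$ consists of the finite SOKs below the members of a finite set $\mathcal C$ of limit SOKs.

If the problem has no plan, then:

1. the initial SOK is below a member of $\mathcal C$;
2. the goal holds in no member;
3. every action executable in a member has an outcome below a member.

To see (2) and (3), exhaust a member by an increasing sequence of finite SOKs. By compactness, a condition that holds in the member holds in all sufficiently late terms. These terms lie in $D$, which gives (2). For (3), infinitely many terms have the same outcome leading below the same member of $\mathcal C$. That outcome also works in the limit.

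Conversely, any finite set satisfying (1)–(3) rules out a plan, since Nature can always stay below one of its members.

These properties are decidable. Each member has finitely many ground actions up to renaming, so it suffices to decide queries. Introduce constants for the witnesses to the negated query and guess their equalities. We must then satisfy universal sentences on finitely many distinguished elements and finitely many infinite classes, each class carrying the records of one profile.

Ramsey's argument [18] applies. By the finite product Ramsey theorem and compactness, if there is a model, there is one in which the truth of an atom depends only on its predicate, its distinguished arguments, and the classes and relative order of the others. There are finitely many such candidates. Each can be checked on $d$ elements per class, where $d\ge1$ bounds the rank.

Enumerating plans and sets $\mathcal C$ in parallel therefore terminates. ∎

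### 4.4 Arbitrary Shapes

A class of shapes is **hereditary** if it is closed under renaming parameters, removing a member, and deleting a parameter from all members. The last two operations correspond to dropping effects and replacing a parameter by a constant.

**Theorem 4.5.** *Let $\mathcal S$ be a hereditary class of shapes. Plan existence for stable problems with shapes in $\mathcal S$ is decidable if and only if all shapes in $\mathcal S$ are focused or all are monadic. Otherwise it is undecidable even for deterministic actions with literal preconditions, an atomic goal and a completely known initial state.*

*Proof.* Theorems 4.2 and 4.4 give decidability. Suppose neither applies. A non-monadic shape yields $\{\{x,y\}\}\in\mathcal S$. A non-focused shape has members $X,Y$ with some $x\in X\setminus Y$. Keeping these two and deleting all other parameters yields $\{\emptyset,\{x\}\}\in\mathcal S$, and hence $\{\emptyset\}\in\mathcal S$.

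We reduce from the undecidable problem of whether two context-free grammars generate a common nonempty word. Assume Chomsky normal form, disjoint nonterminals, and start symbols $S_1,S_2$. Initially only $Start$ is true. The following actions build a path labeled by letters $a$.

| Action | Precondition | Effects |
|---|---|---|
| $begin(x)$ | $Start$ | $\neg Start,\ Pick,\ Old(x),\ Used(x)$ |
| $pick_a(y)$ | $Pick,\ \neg Used(y)$ | $\neg Pick,\ Link_a,\ New(y),\ Used(y)$ |
| $link_a(x,y)$ | $Link_a,\ Old(x),\ New(y)$ | $E_a(x,y)$ |
| $drop_a(x)$ | $Link_a,\ Old(x)$ | $\neg Link_a,\ Shift,\ \neg Old(x)$ |
| $shift(y)$ | $Shift,\ New(y)$ | $\neg Shift,\ Pick,\ \neg New(y),\ Old(y)$ |

The objects picked are distinct. So the edges lie on one simple path, with at most one letter per edge. Any word can be laid out this way.

For a production $X\to a$, add an action asserting $X(x,y)$ from $E_a(x,y)$. For $X\to YZ$, add one asserting $X(x,y)$ from $Y(x,z)$ and $Z(z,y)$. Then $X(x,y)$ can be asserted exactly when some walk from $x$ to $y$ spells a word generated by $X$.

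A last action asserts the goal $Done$ from $S_1(x,y)$ and $S_2(x,y)$. There is at most one walk from $x$ to $y$, so a plan exists exactly when the grammars share a word. Only the three shapes above are used. ∎

In particular, the hereditary class generated by the shape of $mv(f,s,d)$ is already undecidable. Stability cannot simply be dropped either.

**Theorem 4.6.** *Plan existence is undecidable for PSIPLAN problems in which every action has one positive effect and only atoms as preconditions, when the goal may contain ψ-forms over raised predicates.*

*Proof.* Start with all atoms false. Replace the five path-building actions by actions without preconditions that assert $E_a(x,y)$, $F_a(x,y)$ or $End(x)$. An $a$-edge now requires both $E_a(x,y)$ and $F_a(x,y)$. The last action additionally requires $End(y)$. The goal consists of $Done$ and, for all letters $a$ and $b\ne a$, the ψ-forms

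$$[\neg E_a(x,y)\vee\neg F_a(x,z)\text{ except }\{y=z\}],$$
$$[\neg E_a(x,y)\vee\neg E_b(x,z)],\qquad[\neg End(x)\vee\neg E_a(x,y)].$$

No predicate repeats within a clause, so these ψ-forms are fixed length in the sense of [3].

In a goal state each object has at most one outgoing edge, and an $End$ object has none. There is therefore at most one walk from an object to a given $End$ object. Edges are never deleted, so a plan yields a word common to the two grammars. Conversely, laying a common word on a simple path gives a plan. ∎

## 5. Related Work

### 5.1 Representations for unbounded domains

PSIPLAN [3] provides entailment and update over infinitely many objects. Classen and Liu [7] study the size and decidability of progression for more general theories, including universal theories with constants. These results concern the consequences of given actions. Ours concern the existence of a branching plan of unrestricted depth. Lemma 2.1 is a form of regression for knowledge, as in Scherl and Levesque [19].

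Seidl, Müller and Finkbeiner [20] study first-order safety games, in which a move can redefine whole relations. They classify the monadic games, which are undecidable in general, and use universal invariants at higher arities. In our games a move changes one cell, and this permits a decision procedure at every arity.

The closest analogue of a focused action is an *immediate observation* transition in a population protocol [2], where one agent changes state while observing another. Van Bergerem et al. [4] prove decidability results for such protocols when each agent carries one data value. The thinning of a play in Lemma 3.3 is related to their copycat argument. Our setting adds overlapping tuples of arbitrary size, and an adversary who may treat copies differently. Theorem 3.2 deals with that adversary.

### 5.2 Methods and complexity

Naor and Stockmeyer [14] used Ramsey's theorem to make local algorithms depend only on the order of identifiers. Bodirsky, Pinsker and Tsankov [6] use structural Ramsey theory to make functions canonical. Theorem 3.2 adapts these ideas to an interactive play. Finding a local strategy is a distributed synthesis problem, and such problems are undecidable in general [17]. Lemma 3.5 supplies the bound that makes ours decidable.

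The lower bound in Theorem 4.2 follows the idea of questioning separated players, as in Peterson and Reif [16]. The certificates in Theorem 4.4 are the downward closed invariants used for well-structured systems [5]. The encoding of grammars by binary rules in Section 4.4 is Shmueli's [21].

## 6. Conclusions

An infinite domain need not prevent a planner with sensing from recognizing failure. For stable problems in the language of Section 2, we have shown the following.

- Focused actions give decidable plan existence at every arity. Unsolvable problems have certificates of elementary size, although solvable ones may need plans of nonelementary depth.
- The focused shapes and the monadic shapes are the only two maximal hereditary classes with decidable plan existence.

The results do not cover conditional or quantified effects, or sensing actions that return a set of objects. We have also not determined the exact complexity of the monadic case.
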